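# The Exact Leverage of Adversarial Attacks on Cooperative Multi-agent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative multi-agent multi-armed bandits (CMA2B), an attacker who alters the rewards of a few agents can drive standard algorithms to linear regret at logarithmic cost. We determine how much of this damage is unavoidable. The attacker sees the pulled arms, controls the rewards of at most $f$ unknown agents, and has an unknown budget. Its *leverage* is the regret it causes per unit of attack cost against the best defense. We compute the leverage exactly for every system of local arm sets. In the homogeneous setting with $M$ agents, it is $0$ if $f<M/2$, it is $M/(2\sqrt{f(M-f)})$ if $M/2\le f<M$, and it is infinite if $f=M$. In the heterogeneous setting, the same formula holds with $M$ replaced by a count of agents with nested arm sets. Whenever the leverage $\Lambda$ is finite, a polynomial-time algorithm has regret at most $(\Lambda+\varepsilon)C+O(\log T)$ under every attack of cost $C$. In the homogeneous setting, the least attack-free regret compatible with this guarantee is exactly $M/(M-f)$ times the Lai–Robbins bound.

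## 1 Introduction

In cooperative multi-agent multi-armed bandits (CMA2B), $M$ agents pull arms from a pool of $K$ arms for $T$ rounds and share what they observe. Sharing can remove a factor of $M$ from the total regret, but it also spreads false observations.

Zuo et al. [1] showed how serious this is. When all agents have the same arms, attacking one agent misleads all of them. When agents have different arm sets, attacking a few can mislead many. In both cases, a cost of $O(K\log T)$ produces linear regret. They also found that overlapping arm sets can make some attacks expensive. Their results concern particular algorithms, and they left open the design of algorithms that resist attacks.

Two extreme cases are understood. If every agent can be attacked and the budget is unknown, any no-regret algorithm can be driven to linear regret at sublinear cost [3, 4, 5]. If the agents are homogeneous and fewer than half are attacked, trimming the reports removes the attack [6]. Between these extremes, the agents may be unable to tell who is attacked, however much data they collect. We therefore ask: *how much regret does one unit of attack cost buy against the best cooperative algorithm?*

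The answer has a closed form for every system of arm sets. The optimal defense does not identify the attacked agents. It chooses pulls so that, under every explanation of the shared data, the attacker must pay for the regret incurred.

**Our Contributions.** Let at most $f$ agents be attacked, and define

$$
\Lambda(n,f)=\begin{cases}0,& n>2f,\\[2pt] \dfrac{n}{2\sqrt{f(n-f)}},& f<n\le 2f,\\[8pt] \infty,& n\le f.\end{cases}\tag{1}
$$

- In Section 3, we show that the homogeneous leverage is $\Lambda(M,f)$. A single unattacked agent, whose identity is unknown, lowers it from infinity to about $\sqrt M/2$. We also find the exact price of this protection when no attack occurs.
- In Section 4.1, we state the main theorem. The leverage of any heterogeneous system is $\Lambda(\lambda,f)$, where $\lambda$ is computed from the inclusions among the arm sets. We also characterize the systems in which linear regret requires linear cost.
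- In Section 4.2, we solve the one-round defense problem by a linear program of polynomial size. It shows that disagreement about many arms gives the attacker no more leverage than disagreement about one.
- In Section 4.3, we turn this program into a learning algorithm with regret $(\Lambda+\varepsilon)C+O(\log T)$. It knows neither the attacked agents, the cost, nor the reward gaps.

All proofs are in the appendix.

**Related Work.** Reward attacks on a single learner were introduced in [2, 3]. Wang et al. [5] obtain regret $O(\sum_k\log T/\Delta_k+KC)$ for a known budget $C$ and $\tilde O(\sqrt{KT}+KC^2)$ for an unknown one. They also show that an unknown budget rules out bounds of the form $\mathrm{polylog}(T)+\mathrm{poly}(C)$. Rangi et al. [4] restore logarithmic regret using verified rewards. Shi [7] treats cooperative agents using verified rewards or confidence radii that depend on the amount of corruption. We assume neither trusted observations nor a known budget.

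In the weaker *corruption* model [8, 9], the adversary commits before seeing the action and pays even if the corrupted arm is not pulled. There, additive dependence on an unknown budget is possible for one agent, and cooperative versions appear in [6, 10]. Those bounds do not apply to attack costs. The closest defense in our model is that of Hu, Wang and Chen [6], whose $O(\log^2T)$ regret holds under attacks on a minority of homogeneous agents. Work on Byzantine agents [11, 12, 13, 14] sometimes allows a dishonest majority, but counts only the regret of honest agents. As in [1], we also count the regret of the attacked agents.

The heterogeneous model comes from [15]. We borrow several techniques: medians against a minority [6, 13, 14], a minimax problem solved in each round [16, 17], sliding windows [18], and the absorption of small errors into the regret [19].

## 2 Preliminaries

Let $\mathcal K=\{1,\dots,K\}$ be the arms and $\mathcal M=\{1,\dots,M\}$ the agents. An *instance* gives each arm $k$ a $1$-sub-Gaussian reward distribution with unknown mean $\mu(k)\in[0,1]$. Rewards are independent across pulls. As in [1], the means are distinct, and $\Delta_{\min}=\min_{k\ne k'}|\mu(k)-\mu(k')|$. A *Gaussian* instance has unit-variance normal rewards. There are no collisions, and all observations are shared after each round. We write $x_+=\max\{x,0\}$.

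**Homogeneous settings.** Every agent can pull every arm. The best arm is $k_*$, and $\Delta(k)=\mu(k_*)-\mu(k)$.

**Heterogeneous settings.** Agent $m$ has a local arm set $\mathcal K^{(m)}\subseteq\mathcal K$ with at least two arms. The *holders* of arm $k$ are $\mathcal H(k)=\{m:k\in\mathcal K^{(m)}\}$, assumed nonempty. The best local arm of $m$ is $k_*^{(m)}$, with mean $\mu_*^{(m)}$. If $m$ pulls $k_t^{(m)}$ in round $t$, the regret is

$$
R(T)=\mathbb E\sum_{t=1}^T\sum_{m\in\mathcal M}\big(\mu_*^{(m)}-\mu(k_t^{(m)})\big).
$$

The homogeneous setting is the case $\mathcal K^{(m)}=\mathcal K$.

**Threat model.** The attacker fixes a set $\mathcal D\subseteq\mathcal M$ with $|\mathcal D|\le f$, where $1\le f\le M$. In each round it sees the history, the pulled arms, and the pre-attack rewards $X_t^{(m,0)}$. It then replaces the reward of each $m\in\mathcal D$ by any value $X_t^{(m)}$. Its cost is

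$$
C(T)=\mathbb E\sum_{t=1}^T\sum_{m\in\mathcal D}\big|X_t^{(m)}-X_t^{(m,0)}\big|.
$$

Attacked agents still follow the algorithm. The algorithm knows $T$, $f$ and the arm sets. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on the instance, the arm sets and the algorithm's parameters, but never on the attack.

**Leverage.** The *leverage* $\Lambda^*$ of a system is the infimum of the numbers $L\ge0$ for which some algorithm satisfies

$$
R(T)\le L\cdot C(T)+o(T)
$$

on every instance and under every attack. If there is no such $L$, then $\Lambda^*=\infty$.

## 3 Defenses in Homogeneous Settings

An example explains the square root in (1). Let $f=M-1$. Suppose one agent sees arm 2 as better than arm 1, while the others see it as worse by the same margin. Let the lone agent pull arm 2, together with a fraction $\rho$ of the others.

If the majority is attacked, the ratio of regret to cost is $(1-\rho)/(2\rho)$. If the lone agent is attacked, it is about $\rho M/2$. The data cannot separate the two cases, so the best choice is $\rho\approx1/\sqrt M$, with ratio about $\sqrt M/2$.

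**Guarded UCB.** The following algorithm explores efficiently while the agents agree. Once they disagree, it calls the general defense LTD of Section 4.3. Put $h=M-f$, $s=(\log T)^{-1/4}$ and $n_0=\lceil(\log T)^{3/4}\rceil$.

All agents pull the same arm, starting with $n_0$ rounds on each arm. Let $n(k)$ count the rounds on arm $k$, and let $\bar\mu_m(k)$ be agent $m$'s own empirical mean. Before each later round, the agents check whether $|\bar\mu_m(k)-\bar\mu_{m'}(k)|>2s$ for some $m,m',k$. If so, they discard their data and run LTD until the end. Otherwise they pull an arm maximizing

$$
U(k)=\max_m\bar\mu_m(k)+\sqrt{\frac{2\log T}{h\,n(k)}}.
$$

**Theorem 1.** *In the homogeneous setting, $\Lambda^*=\Lambda(M,f)$. If $f<M$ and $\varepsilon>0$, then the following hold.*

*(a) Guarded UCB has $R(T)\le(\Lambda^*+\varepsilon)C(T)+O(\log T)$ under every attack. Without an attack,*

$$
\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\frac{M}{M-f}\sum_{k\ne k_*}\frac{2}{\Delta(k)}.\tag{2}
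$$

*(b) Suppose an algorithm has $R(T)=O(C(T)+\log T)$ on every instance and under every attack. Then, on every Gaussian instance with $\mu(k_*)<1$ and no attack, $\liminf R(T)/\log T$ is at least the right side of (2).*

The sum in (2) is the Lai–Robbins constant [20] of a single learner. Protection against attacks on any fixed fraction of the agents below one therefore keeps the leading regret term independent of $M$. For example, with $f=0.9M$ the leverage is $5/3$, and the attack-free regret grows by a factor of $10$.

## 4 Defenses in Heterogeneous Settings

We first identify which guarantees are possible. We then construct a defense for given estimates of the means, and finally show how to learn those estimates.

### 4.1 Defense Objectives

The weakest useful objective is to prevent linear regret at sublinear cost, which is the attack goal in [1]. Whether this is possible depends only on the number of holders.

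**Proposition 1.** *If every arm has more than $f$ holders, some algorithm satisfies*

$$
R(T)\le\frac{4M}{\Delta_{\min}}C(T)+O(\log^2T).
$$

*Otherwise, for every algorithm with sublinear attack-free regret, some instance and attack give $C(T)=o(T)$ and $R(T)=\Omega(T)$.*

The coefficient in Proposition 1 grows as the gaps shrink. To see why this can be necessary, suppose agent $m$ relies on agent $l$ to check arm $k$. If $l$ has an excellent arm that $m$ lacks, each check incurs constant regret, even when the disputed difference is tiny. This cannot happen when all of $l$'s arms are available to $m$, since pulling $k$ then costs $l$ no more than it costs $m$.

**Definition 1 (Witnesses).** An arm is *contestable* if it has at most $2f$ holders, and *safe* otherwise. For $k\in\mathcal K^{(m)}$, the *witnesses* of $k$ for $m$ are

$$
\mathcal W(m,k)=\{l\in\mathcal M:\ k\in\mathcal K^{(l)}\subseteq\mathcal K^{(m)}\}.
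$$

This set includes $m$. The *witness number* of the system is

$$
\lambda=\min\{|\mathcal W(m,k)|:\ k\text{ contestable},\ m\in\mathcal H(k)\},
$$

with $\lambda=\infty$ if all arms are safe. Note that a finite $\lambda$ is at most $2f$.

**Theorem 2 (Main theorem).** *For every system of local arm sets and every $f$,*

$$
\Lambda^*=\Lambda(\lambda,f).
$$

*If $\lambda>f$, then for every $\varepsilon>0$ a polynomial-time algorithm satisfies $R(T)\le(\Lambda^*+\varepsilon)C(T)+O(\log T)$ on every instance and under every attack.*

A positive finite leverage thus lies between $1$ and $(f+1)/(2\sqrt f)$, whatever the numbers of arms and agents.

Adding an agent can make the leverage worse. Take $f=2$ and three agents with arm set $\{1,2,3\}$, so that $\Lambda^*=3/(2\sqrt2)$. A fourth agent with the same set lowers the leverage to $1$. A fourth agent with the set $\{1,2\}$ raises it to infinity.

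The lower bound in Theorem 2 uses only attacks that shift the rewards of one arm by a constant.

**Proposition 2.** *Let $0\le L<\Lambda(\lambda,f)$. There are two Gaussian instances, an attack for each, and a constant $c_0>0$ with the following property. For every algorithm and every $\tau\le T$, if the attacks stop after round $\tau$, then in at least one of the two instances*

$$
R(T)\ge L\cdot C(T)+c_0\tau\qquad\text{and}\qquad C(T)\le M\tau.
$$

Taking $\tau=T$ gives $\Lambda^*\ge\Lambda(\lambda,f)$. Taking $\tau=\lceil\log^2T\rceil$ shows that a bound $L\cdot C(T)+O(\log T)$ already fails for attacks of polylogarithmic cost. The upper bound is Theorem 4 below.

### 4.2 Oracle Defense Strategy

Assume $\lambda>f$. If $\lambda$ is finite, set $\eta=1-f/\lambda$. If $\lambda=\infty$, set $\eta=1/2$. In both cases $0<\eta\le1/2$. Put

$$
A=\frac1{2\sqrt{\eta(1-\eta)}}\ge1,
$$

so that $A=\Lambda(\lambda,f)$ when $\lambda$ is finite.

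Suppose an oracle supplies a *report* $y_m(k)\in[0,1]$ for each agent $m$ and local arm $k$. For a safe arm, all holders have the same report $y(k)$. The reports are *$\delta$-accurate* if

$$
|y_m(k)-\mu(k)|\le\delta\quad\text{whenever } m\notin\mathcal D\text{ or } k\text{ is safe}.
$$

All other reports are arbitrary.

A *profile* $p$ assigns each agent $m$ a distribution $p_m$ on $\mathcal K^{(m)}$. Define

$$
r(p)=\sum_{m,k}p_m(k)\big(\mu_*^{(m)}-\mu(k)\big),\qquad
e(p)=\sum_{k\text{ contestable}}\ \sum_{m\in\mathcal H(k)}p_m(k)\,|y_m(k)-\mu(k)|.
$$

Here $r(p)$ is the regret of one round, and $e(p)$ is what the attacker would pay to maintain the reports during that round.

**Profile Selection.** Let $k_m$ maximize $y_m(\cdot)$, and put $v_m=y_m(k_m)$. We call $(k_m,v_m)$ the *claim* of agent $m$. Let $\Theta$ be the set of *baselines* $\theta\in[0,1+A]^M$ such that

$$
\theta_l\le\theta_m\ \text{ if }\mathcal K^{(l)}\subseteq\mathcal K^{(m)},\qquad
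\theta_m\ge y(k)\ \text{ for every safe }k\in\mathcal K^{(m)}.
$$

For a candidate mean $x$ of arm $k$, define

$$
F_k(p,\theta;x)=\sum_{m\in\mathcal H(k)}p_m(k)\big(x+A|y_m(k)-x|\big)-\frac1\eta\sum_{m:\,k_m=k}\big(\min\{x,v_m\}-\theta_m\big)_+.
$$

The first sum is the reward from arm $k$ plus $A$ times the attacker's payment on it. The second measures how far the true part of each claim exceeds its baseline.

Let $G_k=\{0,1\}\cup\{y_m(k):m\in\mathcal H(k)\}$ for contestable $k$, and $G_k=\{y(k)\}$ for safe $k$. The *Oracle Defense* (OD) returns the profile $p$ of a solution to

$$
\max_{p,\ \theta\in\Theta}\ \ \sum_k\min_{x\in G_k}F_k(p,\theta;x)-\sum_m\theta_m.\tag{3}
$$

With one auxiliary variable for each minimum over $G_k$ and each positive part, this is a linear program of size polynomial in $M$ and $K$.

**Theorem 3.** *For any reports, the profile $p$ returned by OD satisfies*

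$$
r(p)\le A\,e(p)+3M\delta
$$

*simultaneously for all $\mu$, all $\mathcal D$ with $|\mathcal D|\le f$, and all $\delta\ge0$ for which the reports are $\delta$-accurate.*

*Proof Challenge and Key Idea.* One profile must serve exponentially many choices of $\mathcal D$, which may disagree about every agent's best arm. The baselines remove $\mathcal D$ from the problem.

If an agent's best mean lies above its baseline, the same is true for all of its witnesses. At every level of excess, at least an $\eta$ fraction of the agents concerned are therefore unattacked, and their claims are correct. Weighting all claims by $1/\eta$ bounds the optimal total reward by an expression that separates over arms.

It remains to show that the value of (3) is nonnegative. Minimax duality reduces this to an inequality in one variable. That inequality becomes a perfect square exactly when $4\eta(1-\eta)A^2=1$.

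### 4.3 LTD: Learning-Then-Defend Strategy

Two difficulties arise without the oracle. First, an attacked sample stays in a running average forever, so the attacker could pay once and benefit many times. We use only an agent's last $w$ samples of each arm. Each sample then has weight $1/w$ in at most $w$ later pulls of that arm, so its total weight is at most one.

Second, the error $3M\delta$ must not accumulate over all $T$ rounds. We identify rounds in which it is harmless at any gap size, and increase the precision only after many other rounds have occurred.

**Reports.** Let $\hat\mu_m(k)$ be the average of agent $m$'s last $w$ observations of arm $k$, clipped to $[0,1]$. For contestable $k$, set $y_m(k)=\hat\mu_m(k)$. For safe $k$, let $y(k)$ be a median of the holders' values $\hat\mu_m(k)$.

Given a precision $\beta$, the *shortlist* of agent $m$ is $S_m=\{k\in\mathcal K^{(m)}:y_m(k)\ge v_m-\beta\}$. Let $q$ be the profile in which $q_m$ is uniform on $S_m$, and let $p$ be the output of OD.

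**Condition 1 (Calm round).** A round is *calm* if both of the following hold, and *tense* otherwise.

- (i) For all agents $m,m'$ and distinct arms $k\in S_m$, $k'\in S_{m'}$, we have $|y_m(k)-y_{m'}(k')|>\beta$.
- (ii) For all agents $m$, we have $p_m(k_m)\ge1-\beta^2$.

Taking $m=m'$ shows that (i) forces $S_m=\{k_m\}$.

**Algorithm 1 (LTD).** Given $\varepsilon>0$, set $\xi=\varepsilon/(A+1+\varepsilon)$, $\beta=\xi/(12AM)$ and $\ell=\log(2MKT^3)$. Repeat the following epoch until round $T$.

1. *Learning stage.* Set $w=\lceil2\ell/\beta^6\rceil$. For $Kw$ rounds, each agent cycles through its local arms.
2. *Defense stage.* In each round, compute the reports and the profiles $p$ and $q$. Play $q$ in a calm round and $(1-\beta^2)p+\beta^2q$ in a tense round. End the stage after $\lceil w/\beta^3\rceil$ tense rounds.
3. Replace $\beta$ by $\beta/2$.

With a fixed rule for ties, all agents compute the same profile and draw their arms independently.

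**Analysis.**

**Theorem 4.** *Let $\lambda>f$ and $\beta_*=\xi\Delta_{\min}/(143AMK^2)$. On every instance and under every attack, LTD satisfies*

$$
R(T)\le\big(\Lambda(\lambda,f)+\varepsilon\big)C(T)+c_1MK\beta_*^{-9}\log(2MKT^3),
$$

*where $c_1$ is an absolute constant. If $\lambda=\infty$, the term containing $C(T)$ can be omitted.*

Proposition 2 and Theorem 4 together prove Theorem 2. The infimum defining $\Lambda^*$ is also attained. Playing OD with the fixed window $w=\lceil T^{2/3}\rceil$ gives $R(T)\le\Lambda^*C(T)+\tilde O(T^{2/3})$, uniformly over instances (Appendix A.5).

## 5 Concluding Remarks

The regret that an attacker can buy per unit of cost in CMA2B is determined by two integers: the number of agents it can attack and the witness number of the arm sets. Linear regret at sublinear cost can be prevented exactly when the attacker cannot reach every holder of any arm.

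Our optimal defense assumes a known bound $f$ and full communication. The coefficient of $\log T$ in Theorem 4 is a large polynomial that we have not optimized. We determined its best value only for homogeneous systems without an attack. Finding it for heterogeneous systems, and attaining the same leverage with few messages, remain open.

# Appendix

## A Proofs

We draw $T$ pre-attack rewards for each agent–arm pair in advance and reveal them in order. An average of $n$ such rewards exceeds its mean by $x$ with probability at most $e^{-nx^2/2}$. The same bound holds for the lower tail.

### A.1 Proof of Theorem 1

This proof uses Theorems 2 and 4, whose proofs do not depend on it. In the homogeneous setting, $\lambda=M$ if $M\le2f$ and $\lambda=\infty$ otherwise. Hence Theorem 2 gives $\Lambda^*=\Lambda(M,f)$.

**Part (a).** Fix $h$ unattacked agents. Let $Z_n$ be the average of their first $n$ rewards each from $k_*$. Then

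$$
\Pr\Big(\exists n:\ Z_n+\sqrt{\tfrac{2\log T}{hn}}\le\mu(k_*)-s\Big)\le\frac1T\sum_{n\ge1}e^{-ns^2/2}\le\frac2{Ts^2}.
$$

This event contributes at most $2M/s^2=o(\log T)$ regret. Outside it, $U(k_*)>\mu(k_*)-s$ at all times before the switch, because a maximum is at least an average.

Fix an unattacked agent $i$. If the index rule selects $k\ne k_*$ with $n(k)=n$, the agreement check has passed, so

$$
\mu(k_*)-s<U(k)\le\bar\mu_i(k)+2s+\sqrt{\tfrac{2\log T}{hn}}.
$$

Take $T$ large enough that $4s<\Delta(k)$. Then either $\bar\mu_i(k)>\mu(k)+s$, or $n<2\log T/(h(\Delta(k)-4s)^2)$. The expected number of values of $n$ of the first kind is at most $2/s^2$. Since $n_0=o(\log T)$, the regret before the switch is at most

$$
\frac Mh\sum_{k\ne k_*}\frac{2\log T}{\Delta(k)}+o(\log T)
$$

under every attack.

Conditional on the history at the switch, future rewards are fresh, and Theorem 4 applies to the remaining rounds. This gives the bound under attack.

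Without an attack, a switch requires an empirical mean of at least $n_0$ samples to deviate by more than $s$. This has probability at most $2MK(1+2/s^2)e^{-n_0s^2/2}=o(1)$. LTD then contributes $o(1)\cdot O(\log T)$ regret, which proves (2).

**Part (b).** Fix $k\ne k_*$, a set $\mathcal U$ of $h$ agents, $a\in(0,1)$, and $d\in(\Delta(k),1-\mu(k)]$. Let $N$ be the total number of pulls of $k$, and let $N_{\mathcal U}$ count those made by $\mathcal U$. Let $\tau$ be the first round by whose end $k$ has been pulled at least $T^a$ times, or $T$ if there is none. The event $B=\{N<T^a\}$ is determined at time $\tau$.

Let $\mathbb P$ be the law of the given instance without attack. Its regret is $O(\log T)$, so $\mathbb P(B)\to1$ by Markov's inequality.

Under $\mathbb P'$, raise the mean of $k$ by $d$. Through round $\tau$, let the attacker subtract $d$ from every reward of $k$ received by the $f$ agents outside $\mathcal U$. This costs at most $T^a+M$, so the regret is $O(T^a)$. Arm $k$ is now optimal, so the regret on $B$ is $\Omega(T)$. Hence $\mathbb P'(B)=O(T^{a-1})$.

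Up to time $\tau$, only pulls of $k$ by $\mathcal U$ have different observation laws under $\mathbb P$ and $\mathbb P'$. Each has divergence $d^2/2$. The chain rule and data processing for relative entropy, as in [21, Lemma 1], give

$$
\frac{d^2}2\,\mathbb E N_{\mathcal U}\ge\mathbb P(B)\log\frac1{\mathbb P'(B)}-\log2\ge(1-a-o(1))\log T.
$$

Averaging over all sets $\mathcal U$ replaces $\mathbb EN_{\mathcal U}$ by $(h/M)\mathbb EN$. Let $T\to\infty$, then $a\downarrow0$ and $d\downarrow\Delta(k)$. Multiplying by $\Delta(k)$ and summing over $k$ proves the claim. ∎

### A.2 Proof of Proposition 1

We first record the properties of window estimates. Let $\ell=\log(2MKT^3)$. Let $E$ be the event that, for every agent–arm pair and every $n$, every run of $n$ consecutive pre-attack rewards has average within $\sqrt{2\ell/n}$ of its mean. There are at most $MKT^2$ runs, so $\Pr(E)\ge1-1/T$. The complement of $E$ contributes at most $M$ regret.

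In a given round, let $b_m(k)$ be the average absolute attack value in the window of $(m,k)$, truncated at $1$. It is zero for $m\notin\mathcal D$.

**Lemma 1.** *Suppose each choice of $w$ is followed by a learning stage that refills all windows. On $E$, if $w\ge2\ell/\delta^2$, then $|\hat\mu_m(k)-\mu(k)|\le\delta+b_m(k)$ outside the learning stages. Moreover, summing over those rounds,*

$$
\mathbb E\sum_t\sum_m b_m\big(k_t^{(m)}\big)\le C(T).
$$

*Proof.* The first claim follows from the triangle inequality and $\hat\mu_m(k),\mu(k)\in[0,1]$. For the second, an observation of $(m,k)$ is used with only one window length $w$. It lies in the window at no more than $w$ later pulls of $k$ by $m$, each time with weight $1/w$. ∎

**Every arm has more than $f$ holders.** Use one learning stage with $w=\lceil\ell^2\rceil$, and put $\delta=\sqrt{2\ell/w}$. We may assume $T$ is large enough that $\delta\le\Delta_{\min}/16$. Each arm has an unattacked holder, so on $E$ the interval

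$$
J(k)=\Big[\min_{m\in\mathcal H(k)}\hat\mu_m(k)-\delta,\ \max_{m\in\mathcal H(k)}\hat\mu_m(k)+\delta\Big]
$$

contains $\mu(k)$. If each agent has an arm whose interval lies strictly above those of its other arms, the agents pull these arms and incur no regret.

Otherwise, all holders of an arm $k$ with the longest interval pull it, and the remaining agents pull arbitrary arms. Two intervals overlap, so $J(k)$ has length at least $\Delta_{\min}/2$. Lemma 1 gives

$$
\sum_{m\in\mathcal H(k)}b_m(k)\ge\Delta_{\min}/2-4\delta\ge\Delta_{\min}/4.
$$

The regret of the round is at most $M$. Summing with Lemma 1 yields $R(T)\le(4M/\Delta_{\min})C(T)+MKw+M$.

**Some arm $k$ has at most $f$ holders.** We use the standard simulation attack [3, 4, 5]. Take two Gaussian instances that differ only in $k$, which is the worst arm in the first and the best in the second. In the second, shift every reward of $k$ down to its law in the first. The algorithm then pulls $k$ only $o(T)$ times in expectation. The cost is $o(T)$ and the regret is $\Omega(T)$. ∎

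### A.3 Proof of Proposition 2

Since $\Lambda(\lambda,f)>0$, the witness number is finite. Choose a contestable arm $k$ and a holder $m$ such that $\mathcal W=\mathcal W(m,k)$ has size $\lambda$. In this proof put $\eta=(1-f/\lambda)_+\le1/2$. The assumption on $L$ gives $\eta(1-\eta)L^2<1/4$, and hence $\eta L<1/2$.

Split $\mathcal H(k)$ into sets $\mathcal Q$ and $\mathcal P=\mathcal H(k)\setminus\mathcal Q$ as follows.

- If $\lambda>f$, take $\mathcal Q\subset\mathcal W$ of size $f$.
- If $\lambda\le f$, take $\mathcal Q\supseteq\mathcal W$ of size $\min\{f,|\mathcal H(k)|\}$.

In both cases $|\mathcal P|,|\mathcal Q|\le f$ and $|\mathcal P\cap\mathcal W|=\eta\lambda$.

Set $u=\frac12+\eta L<1$ and $s=1/(4(1+L))$. Give mean $1/4$ to the arms in $\mathcal K^{(m)}\setminus\{k\}$, and mean $1$ to the arms outside $\mathcal K^{(m)}$. We remove the ties at the end. The two scenarios are:

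- $(+)$ $\mu(k)=\frac14+s(1-u)$, and the attacker subtracts $s$ from the rewards of $k$ received by $\mathcal Q$.
- $(-)$ $\mu(k)=\frac14-su$, and the attacker adds $s$ to the rewards of $k$ received by $\mathcal P$.

The observations in the first $\tau$ rounds have the same law in both scenarios. Let $n_Q$, $n_P$ and $n_O$ be the expected numbers of pulls of $k$ in these rounds by $\mathcal Q\cap\mathcal W$, $\mathcal P\cap\mathcal W$ and $\mathcal H(k)\setminus\mathcal W$.

Each holder outside $\mathcal W$ has an arm of mean $1$, so it loses at least $1/2$ by pulling $k$. For an agent in $\mathcal W$, all other local arms have mean $1/4$. Therefore

$$
\begin{aligned}
R_+&\ge s(1-u)(\lambda\tau-n_Q-n_P)+n_O/2,& C_+&\le s(n_Q+n_O),\\
R_-&\ge su(n_Q+n_P)+n_O/2,& C_-&\le s(n_P+n_O).
\end{aligned}
$$

Average $R_+-LC_+$ and $R_--LC_-$ with weights $\alpha=u/(1+L)$ and $1-\alpha$. The coefficient of $n_O$ is nonnegative, since $sL\le1/2$. The coefficient of $n_Q$ is $s(u-\alpha(1+L))=0$. The coefficient of $n_P$ is

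$$
-sL(1-2\alpha)=-\frac{sL^2(1-2\eta)}{1+L}\le0.
$$

Since $n_P\le\eta\lambda\tau$, the average is at least

$$
\frac{s\lambda\tau}{1+L}\Big(u(1-u)-\eta(1-2\eta)L^2\Big)=\frac{s\lambda\tau}{1+L}\Big(\frac14-\eta(1-\eta)L^2\Big)=:2c_0\tau,
$$

where $c_0>0$.

Finally, move the means of the arms other than $k$ by at most $c_0/(2M)$, identically in both scenarios, so that all means are distinct and lie in $[0,1]$. The two observation laws still agree. Each displayed regret bound weakens by at most $c_0\tau$. So one scenario has $R-LC\ge c_0\tau$. Both costs are at most $M\tau$. ∎

### A.4 Proof of Theorem 3

We begin with the inequality that determines the constant.

**Lemma 2.** *Let $z\le\theta<v$ be real numbers. There is $\rho\ge0$ such that, for all real $x$,*

$$
\big(x-\theta+A|v-x|\big)+\rho\big(x-\theta+A|z-x|\big)\ge\frac1\eta\big(\min\{x,v\}-\theta\big)_+.\tag{4}
$$

*Proof.* By translation and scaling, assume $z=0$, $v=1$ and $\theta=1-u$ with $u\in(0,1]$. Put $\kappa=1/\eta$, so that $4A^2(\kappa-1)=\kappa^2$. Choose

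$$
\rho=\frac{(\kappa-1)u}{A+u}.
$$

At $x=1$, the left side of (4) is $u+\rho(A+u)=\kappa u$, which equals the right side.

At $x=0$, the right side is zero. The left side, multiplied by $A+u$, is

$$
\begin{aligned}
(A-1+u)(A+u)-(\kappa-1)u(1-u)&=\kappa u^2+(2A-\kappa)u+A(A-1)\\
&=\kappa\Big(u-\frac12+\frac A\kappa\Big)^2\ge0.
\end{aligned}
$$

On $[0,1]$ the left side is affine and the right side is convex, so (4) holds there. Since $A\ge1$, the left side does not decrease as $x$ moves away from $[0,1]$ in either direction. The right side is constant on each of these two rays. ∎

**Lemma 3.** *Let $(p,\theta)$ solve (3). Let $x(k)\in[0,1]$ be arbitrary for contestable arms, and let $x(k)=y(k)$ for safe arms. Then*

$$
\sum_{m,k}p_m(k)\big(x(k)+A|y_m(k)-x(k)|\big)\ge\sum_m\Big[\theta_m+\frac1\eta\big(\min\{x(k_m),v_m\}-\theta_m\big)_+\Big].\tag{5}
$$

*Proof.* Between consecutive points of $G_k$, the functions $|y_m(k)-x|$ are affine in $x$. So are the functions $\min\{x,v_m\}$ for $k_m=k$. Thus $F_k$ is concave in $x$ on each such interval, and its minimum over the allowed values of $x(k)$ is attained in $G_k$. It suffices to show that the value of (3) is nonnegative.

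Let $X$ be a random vector in the finite set $\prod_kG_k$. The function

$$
\mathbb E\sum_kF_k(p,\theta;X_k)-\sum_m\theta_m
$$

is continuous and concave in $(p,\theta)$, and linear in the law of $X$. Both domains are compact and convex, so the maximum and minimum can be exchanged [22]. It is therefore enough to make this function nonnegative for each fixed law of $X$.

Fix such a law. Let $z_k$ be a median of $X_k$, and define

$$
\phi_k=\mathbb E\big[X_k+A|z_k-X_k|\big],\qquad
\psi_m(k)=\mathbb E\big[X_k+A|y_m(k)-X_k|\big].
$$

A median minimizes the mean absolute deviation, so $\psi_m(k)\ge\phi_k$. Since $A\ge1$, we have $z_k\le\phi_k\le1+A$. For safe arms, $\phi_k=y(k)$. Hence

$$
\theta_m=\max_{k\in\mathcal K^{(m)}}\phi_k
$$

defines a point of $\Theta$. Let $p_m$ be a point mass on a maximizer of $\psi_m$. We claim that, for every $m$,

$$
\max_k\psi_m(k)\ge\theta_m+\frac1\eta\,\mathbb E\big(\min\{X_{k_m},v_m\}-\theta_m\big)_+.\tag{6}
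$$

If $v_m\le\theta_m$, the last term vanishes and (6) follows from $\psi_m(k)\ge\phi_k$.

Otherwise $z_{k_m}\le\phi_{k_m}\le\theta_m<v_m$. Apply Lemma 2 with $(z,\theta,v)=(z_{k_m},\theta_m,v_m)$ and $x=X_{k_m}$. Taking expectations gives

$$
\big(\psi_m(k_m)-\theta_m\big)+\rho\big(\phi_{k_m}-\theta_m\big)\ge\frac1\eta\,\mathbb E\big(\min\{X_{k_m},v_m\}-\theta_m\big)_+.
$$

The term containing $\rho$ is nonpositive, so (6) follows. Summing (6) over $m$ completes the proof. ∎

We now prove the theorem. Let $(p,\theta)$ solve (3), and let the reports be $\delta$-accurate for $\mu$ and $\mathcal D$. Set $x(k)=\mu(k)$ for contestable arms and $x(k)=y(k)$ for safe arms. Define

$$
g_m=\big(\mu_*^{(m)}-2\delta-\theta_m\big)_+.
$$

Suppose $g_m>0$. Then $k_*^{(m)}$ is contestable, because otherwise $\theta_m\ge\mu_*^{(m)}-\delta$. Every $l\in\mathcal W(m,k_*^{(m)})$ has $\mu_*^{(l)}=\mu_*^{(m)}$ and $\theta_l\le\theta_m$, and so $g_l\ge g_m$.

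It follows that every nonempty level set $\{m:g_m>a\}$ with $a\ge0$ has some size $n\ge\lambda$. At least $n-f\ge\eta n$ of its members are unattacked. Integrating over $a$ gives

$$
\sum_mg_m\le\frac1\eta\sum_{l\notin\mathcal D}g_l.
$$

For $l\notin\mathcal D$, accuracy gives $v_l\ge\mu_*^{(l)}-\delta$ and $x(k_l)\ge v_l-\delta$. Hence $g_l\le(\min\{x(k_l),v_l\}-\theta_l)_+$. The right side of (5) is therefore at least

$$
\sum_m(\theta_m+g_m)\ge\sum_m\mu_*^{(m)}-2M\delta.
$$

The left side of (5) is at most $\sum_{m,k}p_m(k)\mu(k)+M\delta+A\,e(p)$. Rearranging proves the theorem. ∎

### A.5 Proof of Theorem 4

Work on the event $E$ of Appendix A.2. Consider a round of a defense stage with precision $\beta$, and put $\delta=\beta^3$. Since $\beta\le1/12$, we have $2\delta\le\beta/2$.

A safe arm has a strict majority of unattacked holders, so its median is within $\delta$ of its mean. Redefine $b_m(k)=0$ for safe arms, which preserves the cost bound in Lemma 1. The reports are then $\delta$-accurate, and

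$$
|y_m(k)-\mu(k)|\le\delta+b_m(k)\quad\text{for all }m\text{ and }k\in\mathcal K^{(m)}.\tag{7}
$$

For a profile $\pi$, write $c(\pi)=\sum_{m,k}\pi_m(k)b_m(k)$. Then $e(p)\le c(p)+M\delta$, and Theorem 3 gives

$$
r(p)\le A\,c(p)+4AM\delta.\tag{8}
$$

**Lemma 4.** *In every calm round, $r(q)\le(A+\varepsilon)c(q)$.*

*Proof.* We may assume $r(q)>0$. By Condition 1, $q_m$ is the point mass on $k_m$, and $p_m(k_m)\ge1-\beta^2$. Hence $r(q)\le r(p)+M\beta^2$ and $c(p)\le c(q)+M\beta^2$. With (8), this gives

$$
r(q)\le A\,c(q)+6AM\beta^2.\tag{9}
$$

Choose $m$ whose best arm $k=k_*^{(m)}$ differs from $k_m$. We claim that some agent $l$ satisfies

$$
|y_l(k)-\mu(k)|\le\delta\qquad\text{and}\qquad|y_l(k)-v_m|>\beta.
$$

If $k$ is safe, take $l=m$ and use $k\notin S_m$. If $k$ is contestable, take an unattacked $l\in\mathcal W(m,k)$, which exists because $\lambda>f$. Arm $k$ is optimal for $l$, so $y_l(k)\ge v_l-2\delta$ and $k\in S_l$. Condition 1(i) then gives the claim.

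By the claim and (7),

$$
\beta<|y_l(k)-v_m|\le2\delta+\big(\mu(k)-\mu(k_m)\big)+b_m(k_m).
$$

Thus $r(q)+c(q)\ge\beta/2$. Since $12AM\beta\le\xi$, inequality (9) yields

$$
r(q)\le A\,c(q)+\xi\big(r(q)+c(q)\big).
$$

The lemma follows from $(A+\xi)/(1-\xi)=A+\varepsilon$. ∎

**Lemma 5.** *In every tense round with $\beta\le\beta_*$, the played profile $\pi$ satisfies*

$$
r(\pi)+64MK\beta^3\le(A+\varepsilon)c(\pi).
$$

*Proof.* For $k'\in S_m$ and $k\in\mathcal K^{(m)}$, we have $y_m(k')\ge y_m(k)-\beta$. By (7),

$$
\mu(k')\ge\mu(k)-2\beta-b_m(k)-b_m(k').
$$

Averaging over $k\sim p_m$ and $k'\sim q_m$, and summing over $m$, gives $r(q)\le r(p)+c(p)+c(q)+2M\beta$. Since $\pi=(1-\beta^2)p+\beta^2q$, inequality (8) gives

$$
\begin{aligned}
r(\pi)&\le(A+\beta^2)c(p)+\beta^2c(q)+6AM\beta^3\\
&\le A(1+3\beta^2)c(\pi)+6AM\beta^3.
\end{aligned}\tag{10}
$$

Next we show that

$$
r(\pi)+c(\pi)\ge\frac{\beta^2\Delta_{\min}}{2K}.\tag{11}
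$$

If Condition 1(i) fails for the pairs $(m,k)$ and $(m',k')$, then (7) gives

$$
b_m(k)+b_{m'}(k')\ge\Delta_{\min}-\beta-2\delta\ge\Delta_{\min}/2.
$$

Both pairs have probability at least $\beta^2/K$ under $\pi$, so (11) holds.

If (i) holds, then (ii) fails for some agent $m$. This agent pulls $k_m$ with probability at least $\beta^2$, and pulls another arm with probability at least $(1-\beta^2)\beta^2\ge\beta^2/2$. Its optimal arm is unique, so $r(\pi)\ge\beta^2\Delta_{\min}/2$. Again (11) holds.

Combining (10) and (11),

$$
\begin{aligned}
r(\pi)+64MK\beta^3&\le A\,c(\pi)+3A\beta^2c(\pi)+70AMK\beta^3\\
&\le A\,c(\pi)+\frac{143AMK^2\beta}{\Delta_{\min}}\big(r(\pi)+c(\pi)\big).
\end{aligned}
$$

The last coefficient is at most $\xi$ because $\beta\le\beta_*$. Rearranging as in Lemma 4 finishes the proof. ∎

We now sum over rounds. Call an epoch *fine* if $\beta\le\beta_*$. The first epoch is not fine.

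A completed fine epoch contains at least $w/\beta^3$ tense rounds. The next window has length at most $64w$, so the next learning stage incurs at most $64MKw$ regret. This is covered by the extra terms $64MK\beta^3$ in Lemma 5.

The only rounds not yet covered are the learning stages through the first fine epoch and the tense rounds of earlier epochs. All of them have $\beta>\beta_*/2$. A geometric sum bounds their number by an absolute constant times $K\ell\beta_*^{-9}$, and each incurs at most $M$ regret.

Thus, on $E$, the played profiles $\pi_t$ satisfy

$$
\sum_tr(\pi_t)\le(A+\varepsilon)\sum_{t\text{ in defense stages}}c(\pi_t)+c_2MK\ell\beta_*^{-9}
$$

for an absolute constant $c_2$.

Both $\pi_t$ and the values $b_m(k)$ are determined before the arms of round $t$ are drawn. Hence $R(T)=\mathbb E\sum_tr(\pi_t)$, and Lemma 1 gives $\mathbb E\sum_tc(\pi_t)\le C(T)$. The terms $c(\pi_t)$ are nonnegative, and the complement of $E$ adds at most $M$ regret. This proves the theorem when $\lambda$ is finite. When $\lambda=\infty$, every $c(\pi_t)$ is zero, so the cost term disappears. ∎

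Finally, consider a single learning stage with $w=\lceil T^{2/3}\rceil$, followed by playing $p$ in every round. Inequality (8) holds with $\delta=\sqrt{2\ell/w}$. Summing it with Lemma 1 gives

$$
R(T)\le\Lambda(\lambda,f)\,C(T)+MKw+4AMT\sqrt{2\ell/w}+M,
$$

which is the uniform bound stated after Theorem 4.
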